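# Bounded U-Statistics Determine the Limits of Distribution-Free Change-Point Detection in Ultra-High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A U-statistic method for change points sees only the changes that its kernel measures. We ask what can be detected when each of $d$ coordinates has its own unknown marginal law and may change in the expectation of any member of a bounded function class $\mathcal F$. The signal is the sum of the squared $\mathcal F$-distances over the coordinates. Observations are independent in time, and the coordinates satisfy a decoupling inequality with a known, fixed constant. To avoid measurability conditions, the general results are stated for finitely supported marginals.

For every class, and spacing $\Delta\gtrsim\log d$, summing one bounded U-statistic over the coordinates attains the minimax detection boundary up to a factor $O(\Delta^2)$. This factor is polylogarithmic in $d$ when $d$ is exponential in a power of the sample size. The Gaussian mean-change rate is attainable at all dimensions, sparsities and spacings if and only if one bounded positive semidefinite kernel dominates $\mathcal F$. For a class of sets and a large fixed spacing, vanishing coordinatewise changes can be detected as $d\to\infty$ if and only if the VC dimension is finite. For half-spaces in $\mathbb R^p$, with fixed sample size and $\Delta\ge10(p+2)$, the dense boundary has exact order $d^{(p+1)/(p+2)}$. A U-statistic of order $p+2$ attains it, while no bounded kernel of lower order gives uniform separation.

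## 1 Introduction

In a long panel of measurements, one variable may change in location, another in spread, and a third only in its tail. Each change can be far too small to see on its own, although together they mark a clear break. A method for such data has to add up weak evidence without knowing the form of the changes or the marginal laws.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent, with $\mathbf X_t=(X_{t,1},\dots,X_{t,d})\in\mathcal X^d$, and let $P_{t,j}$ be the law of $X_{t,j}$. A time $\gamma$ is a change point if $P_{\gamma,j}\ne P_{\gamma+1,j}$ for some $j$. Denote the change points by $\gamma_1<\dots<\gamma_{M_0}$, and put $\gamma_0=0$ and $\gamma_{M_0+1}=n$. For a class $\mathcal F$ of functions on $\mathcal X$, define the jump vector $\boldsymbol\theta^{(m)}$ by
$$
\theta^{(m)}_j=\delta(P_{\gamma_m,j},P_{\gamma_m+1,j}),\qquad \delta(P,Q)=\sup_{f\in\mathcal F}\Big|\int f\,d(Q-P)\Big|. \tag{1.1}
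$$

Liu and Liu (2026) developed testing, estimation and inference from a moving-window U-statistic with one user-chosen antisymmetric kernel. Their Appendix B leaves open the extension to a whole family of kernels $f(y)-f(x)$, such as those given by half-lines, and suggests entropy conditions as a tool. Their test uses the largest coordinatewise jump. When evidence is to be accumulated through $\|\boldsymbol\theta^{(m)}\|_2^2$, the proposed extension raises three questions:

1. Can any other method do essentially better than a sum of U-statistics?
2. For which classes is detection as easy as for a Gaussian mean?
3. What happens for the remaining classes?

For Gaussian means, the answer is known. Liu, Gao and Samworth (2021) treated one change and Pilliat, Carpentier and Verzelen (2023) treated many; see also Moen, Glad and Tveten (2023). A change in $s$ coordinates with spacing $\Delta$ becomes detectable when its squared norm reaches the order $r(s,L)/\Delta$, where
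$$
r(s,L)=s\log\Big(1+\frac{\sqrt{dL}}s\Big)+L,\qquad L=\log(en/\Delta). \tag{1.2}
$$
Li, Chen, Wang and Yu (2023) studied the effect of heavy tails on such rates.

For changes in distribution, Madrid Padilla et al. (2021) obtained nearly optimal univariate results in the Kolmogorov–Smirnov distance. In high dimensions, Zhao and Feng (2026) analyzed sum and maximum scans of marginal rank statistics, and Cai, Xu and Zhou (2026) used characteristic functions along sparse projections. These works study particular distances or statistics. They do not give the high-dimensional minimax boundary for a general class.

Our contributions are as follows. They hold in the model of Section 2, which has finitely supported marginals and a known decoupling constant. Remark 3.6 covers general marginals.

1. **Completeness of bounded U-statistics.** For every bounded class, a bias–size trade-off over U-statistic kernels of order about $\log d$ determines the boundary up to a factor $O(\Delta^2)$, provided $\Delta\gtrsim\log d$. No entropy condition is needed.

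2. **Characterization of the mean-change rate.** The worst-case ratio of the boundary to $r(s,L)/\Delta$ is, up to constants, the smallest supremum of a positive semidefinite kernel that dominates $\mathcal F$. When this is finite, one procedure attains the rate without knowing $s$ or $\Delta$.

3. **A dichotomy for sets and a strict hierarchy of orders.** At a large fixed spacing, a class of sets gains polynomially from many coordinates if its VC dimension is finite, and by at most a constant factor otherwise. For half-spaces we find the exact exponent of $d$ and the smallest kernel order that separates uniformly.

Several ideas come from earlier work. The duality between bias and indistinguishable mixtures follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Hiding a signal behind atoms of mass about $1/\Delta$ comes from closeness testing on finite alphabets (Valiant, 2011; Chan et al., 2014); Lemma A.4 makes this device work for an arbitrary prior. Diakonikolas, Kane and Nikishkin (2015) showed that a local difference on the line can be invisible until three observations fall in it. This is the phenomenon behind our case $p=1$.

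Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. The supplement contains all proofs.

Throughout, $c$ and $C$ are positive absolute constants unless a dependence is indicated. For a pair of laws $(P,Q)$ we write $\nu=Q-P$ and $M=(P+Q)/2$. We put $\langle\nu,K\nu\rangle=\iint K\,d\nu\,d\nu$, and $\mathsf e_x$ is the unit mass at $x$.

## 2 Methodology

The set $\mathcal X$ is arbitrary, and marginal laws are finitely supported, with no bound on the size of the support. We normalize the class so that $\sup_{f\in\mathcal F}\sup_{x,y}|f(x)-f(y)|=1$. Hence $\sup_{P,Q}\delta(P,Q)=1$.

**Assumption (A).** There is a known $\lambda\ge1$ such that, for every $t$ and all nonnegative functions $g_j$,
$$
\mathbb E\prod_{j=1}^d g_j(X_{t,j})\le\prod_{j=1}^d\{\mathbb E\,g_j(X_{t,j})^\lambda\}^{1/\lambda}.
$$

Independent coordinates satisfy (A) with $\lambda=1$. So do independent groups of at most $\lambda$ coordinates, with that $\lambda$, by Hölder's inequality. Gaussian copulas whose correlation matrix has largest eigenvalue at most $\lambda$ also satisfy it (Chen, Dafnis and Paouris, 2015, Theorem 1). The dependence may vary with $t$.

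Let $s_m$ be the number of marginals that change at $\gamma_m$, and let $\Delta_m=\min(\gamma_m-\gamma_{m-1},\gamma_{m+1}-\gamma_m)$.

A procedure reports disjoint nonempty integer intervals. It is *honest at level $\alpha$* if, for every sequence in the model, with probability at least $1-\alpha$ every reported interval contains a change point.

Fix $1\le s\le d$ and $20\le\Delta\le n/2$. Call $\rho^2$ *attainable* if some procedure that is honest at level $0.05$ has the following property. For every sequence in the model, with probability at least $0.9$, every $\gamma_m$ with
$$
\Delta_m\ge\Delta,\qquad s_m\le s,\qquad\|\boldsymbol\theta^{(m)}\|_2^2\ge\rho^2
$$
lies in a reported interval of at most $\Delta$ points. The other change points are unrestricted. The *detection boundary* $\rho_*^2=\rho_*^2(n,d,s,\Delta)$ is the infimum of the attainable values. Clearly $\rho_*^2\le s$.

### 2.1 Centered kernels of higher order

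A *centered kernel of order $q$* is a bounded function $H$ on $\mathcal X^q\times\{-1,1\}^q$ with $\sum_\tau H(x,\tau)=0$ for every $x$. Draw independent fair labels $\tau_i$, and draw $x_i$ from $P$ if $\tau_i=-1$ and from $Q$ otherwise. Put
$$
\vartheta_H(P,Q)=\mathbb EH(x,\tau).
$$
Centering gives $\vartheta_H(P,P)=0$, so it plays the role of antisymmetry.

Two examples have order two. An antisymmetric kernel $h$ corresponds to $H=(\tau_2-\tau_1)h(x_1,x_2)$. The choice $H=4\tau_1\tau_2K(x_1,x_2)$ gives the squared maximum mean discrepancy $\langle\nu,K\nu\rangle$ of Gretton et al. (2012).

Define the one-sided bias of $H$ and the modulus of the class by
$$
b(H)=\sup_{P,Q}\{\delta(P,Q)^2-\vartheta_H(P,Q)\},\qquad
\Omega_q(\eta)=\inf_H\{b(H)+\eta\|H\|_\infty\}, \tag{2.1}
$$
where the infimum is over centered kernels of order $q$. Since $b(H)\ge(1-\|H\|_\infty)_+$ and $b(0)=1$, we have $\min(\eta,1)\le\Omega_q(\eta)\le1$.

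A positive semidefinite kernel $K$ *dominates* $\mathcal F$ if $\delta(P,Q)^2\le\langle\nu,K\nu\rangle$ for all pairs. Let
$$
\Gamma(\mathcal F)=\inf\Big\{\sup_xK(x,x):K\text{ dominates }\mathcal F\Big\}\in(0,\infty]. \tag{2.2}
$$

### 2.2 Moving windows and reported intervals

For $G\in\{4,8,16,\dots\}$ and $k\in\{G,2G,\dots\}$ with $k+2G\le n$, we compare the windows $\{k-G+1,\dots,k\}$ and $\{k+G+1,\dots,k+2G\}$. In each coordinate, the $i$-th observations of the two windows form a pair $(X_i,Y_i)$. Set
$$
\alpha_G=\alpha(G/n)^2,\qquad\ell_G=\lambda\log(1/\alpha_G).
$$

If the comparison rejects, then $I_{G,k}=\{k-G+1,\dots,k+2G-1\}$ becomes a candidate. We go through the candidates from shortest to longest and report each one that is disjoint from those already reported. This is a bottom-up scheme in the spirit of Pilliat et al. (2023). The comparison uses one of the next two tests.

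### 2.3 The sum test

Let $H$ be a centered kernel of order $q$, and use only bandwidths $G\ge q$. Let $T_j$ be the average of $H(x,\tau)$ over all labels $\tau$ and all distinct indices $i_1,\dots,i_q$, where $x_l=X_{i_l}$ if $\tau_l=-1$ and $x_l=Y_{i_l}$ otherwise. We reject when
$$
\sum_{j=1}^dT_j>2\|H\|_\infty\sqrt{qd\ell_G/G}. \tag{2.3}
$$

### 2.4 A sparsity-adaptive test

Let $K$ dominate $\mathcal F$, with $\sup_xK(x,x)\le\Gamma$. Write $K(x,y)/\Gamma=\langle\phi(x),\phi(y)\rangle$ for a Hilbert-valued map $\phi$. In coordinate $j$, put $\xi_i=\phi(Y_i)-\phi(X_i)$ and $N=G/2$, and define
$$
U=\frac1{16(N-1)}\sum_{i\ne i'\le N}\langle\xi_i,\xi_{i'}\rangle,\qquad
Z=\frac1{256N}\Big\|\sum_{i>N}\xi_i\Big\|^2 .
$$
With $\zeta=\min(1,\sqrt{\ell_G/d})$ and $w=\zeta e^Z$, let
$$
\Lambda_j=(1+wU+w^2U^2)(1+56w^2).
$$
We reject when
$$
\sum_{j=1}^d\log\Lambda_j>340\,\ell_G. \tag{2.4}
$$

One half of the window decides how much weight a coordinate receives, and the other half supplies unbiased evidence. The construction borrows from the screening step of Li et al. (2023), the sparsity likelihood of Hu et al. (2023), and the influence function of Catoni (2012). The numerical constants are not optimized.

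## 3 Theoretical guarantees

Assumption (A) is in force throughout. We write
$$
\eta=\min\{1,\sqrt{dL}/s\}.
$$

### 3.1 Size and power

**Theorem 3.1.** *Both procedures are honest at level $\alpha$. For either procedure, with probability at least $1-2\alpha$, every $\gamma_m$ that satisfies the corresponding condition below for some bandwidth $G\le\Delta_m/5$ lies in a reported interval of fewer than $3G$ points.*

1. *For the sum test: $G\ge q$ and $\|\boldsymbol\theta^{(m)}\|_2^2>s_mb(H)+4\|H\|_\infty\sqrt{qd\ell_G/G}$.*
2. *For the adaptive test: $G\|\boldsymbol\theta^{(m)}\|_2^2\ge C\Gamma\,r(s_m,\ell_G)$.*

If all changes satisfy the condition, then on this event exactly $M_0$ intervals are reported, one around each change point.

### 3.2 The boundary for an arbitrary class

The next theorem shows that the sum test cannot be beaten by more than a power of the spacing.

**Theorem 3.2.** *For every $\mathcal F$ and every $q\ge1$,*
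$$
\rho_*^2\ge c\,\Delta^{-2}\,\eta^{2/(q+1)}\,s\,\Omega_q(\eta). \tag{3.1}
$$
*If $\Delta\ge10q$, the sum test gives*
$$
\rho_*^2\le12\sqrt\lambda\,s\,\Omega_q(\eta). \tag{3.2}
$$
*In particular, if $\log d\le q\le\Delta/10$, then*
$$
c\,\Delta^{-2}s\,\Omega_q(\eta)\le\rho_*^2\le12\sqrt\lambda\,s\,\Omega_q(\eta).
$$

Suppose $\log d$ grows like a power of $n$, as Liu and Liu (2026) allow. Then the two sides differ by a power of $\log d$, so an optimization over kernels for one coordinate solves the multiple change-point problem up to that factor.

The lower bound has three steps.

**Step (i).** Duality gives a prior on pairs $(P,Q)$ that are far apart on average, but are almost invisible in $q$ labelled observations.

**Step (ii).** We dilute both laws with a common atom, so that a segment rarely contains more than $q$ informative observations.

**Step (iii).** We give the unchanged coordinates marginals that imitate the remaining informative patterns. This step uses the fact that each coordinate has its own unknown law. It explains why the supremum norm appears in (2.1).

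### 3.3 When the mean-change rate is attainable

For the second question of the introduction, there is no loss in $\Delta$.

**Theorem 3.3.** *For every $\mathcal F$ and all $n,d,s,\Delta$,*
$$
c\min\{s,\,r(s,L)/\Delta\}\le\rho_*^2\le C\lambda\,\Gamma(\mathcal F)\,r(s,L)/\Delta. \tag{3.3}
$$
*Conversely, for every fixed $n$ and $\Delta$,*
$$
\liminf_{d\to\infty}\frac{\rho_*^2(n,d,d,\Delta)}{\sqrt{dL}}\ge\frac{c\,\Gamma(\mathcal F)}{\Delta^2}. \tag{3.4}
$$
*Consequently, with infinite values allowed,*
$$
c\,\Gamma(\mathcal F)\le\sup_{n,d,s,\Delta}\frac{\Delta\,\rho_*^2}{r(s,L)}\le C\lambda\,\Gamma(\mathcal F).
$$

Thus, if any method achieves the order $\sqrt d$ for a single pair $(n,\Delta)$, then a bounded dominating kernel exists. The adaptive test then achieves the Gaussian rate for all $n,d,s,\Delta$.

The criterion is unrelated to entropy. The 1-Lipschitz functions on $[0,1]$ have exponentially large covering numbers, yet $\Gamma\le1$, with $K(x,y)=\min(x,y)$. Singletons have VC dimension one and $\Gamma\le1$, with $K(x,y)=\mathbf 1\{x=y\}$. Half-lines also have VC dimension one, but Theorem 3.5 below implies that $\Gamma=\infty$ for them.

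### 3.4 Classes of sets

We identify sets with their indicators. The VC dimension decides whether many coordinates help at all.

**Theorem 3.4.** *Let $\mathcal F$ be a class of sets.*

1. *If its VC dimension $V$ is finite, there are $a>2$, $\Delta_0$ and $C_V$, depending only on $V$, such that $\rho_*^2\le C_V\sqrt\lambda\,s\,\eta^{2/a}$ whenever $\Delta\ge\Delta_0$.*
2. *If its VC dimension is infinite, then $\rho_*^2\ge c\,s/\Delta^2$.*

For $s=d$ and fixed $n$, part 1 gives $\rho_*^2=O(d^{1-1/a})$. Arbitrarily small coordinatewise changes are therefore detectable from segments of bounded length, although no single coordinate has enough data to learn the set on which it changes. The kernel is built from a sample compression scheme.

Now let $\mathcal X=\mathbb R^p$ and let $\mathcal F$ be the closed half-spaces. Each coordinate is then a block of $p$ variables, and $\delta$ is the largest Kolmogorov–Smirnov distance between their projections. The case $p=1$ is the half-line family proposed by Liu and Liu (2026).

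**Theorem 3.5.** *For half-spaces in $\mathbb R^p$ and $\Delta\ge10(p+2)$,*
$$
c\,\Delta^{-2}s\,\eta^{2/(p+2)}\le\rho_*^2\le C_p\sqrt\lambda\,s\,\eta^{2/(p+2)}.
$$
*In particular, for fixed $n,\Delta,p,\lambda$ and $s=d$, we have $\rho_*^2\asymp d^{(p+1)/(p+2)}$. The upper bound is attained by a kernel of order $p+2$, whereas $\Omega_q\equiv1$ for every $q\le p+1$.*

The kernel asks whether two observations lie on the same side of the hyperplane through $p$ others, in the manner of the interdirections of Randles (1989). The last assertion covers every bounded maximum mean discrepancy. It shows that no fixed order of U-statistic serves all VC classes.

**Remark 3.6 (general marginals).** Let $\mathcal X$ be a measurable space, let the members of $\mathcal F$ be measurable, and allow arbitrary marginals. The lower bounds persist because the model grows.

For a measurable kernel, the inequality $\delta^2\le\vartheta_H+b(H)$ extends to all laws: apply it to empirical measures and use the law of large numbers. Hence all results extend when $\mathcal X$ is countable. Theorem 3.5 extends to all Borel laws, because its kernel is Borel.

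Theorem 3.3 extends whenever $\mathcal F$ is countable. Indeed, if $K(x,y)=\langle\phi(x),\phi(y)\rangle$ dominates $\mathcal F$, then $f(x)-f(x_0)=\langle u_f,\phi(x)-\phi(x_0)\rangle$ for some $\|u_f\|\le1$. Projecting $\phi$ onto the closed span of the $u_f$ gives a measurable dominating kernel with a separable feature space and no larger supremum.

## 4 Summary

When every coordinate has its own unknown marginal, bounded U-statistics describe what can be detected in ultra-high dimensions. Kernels of order two account exactly for the classes that behave like a Gaussian mean. Higher orders give a polynomial gain for every VC class, and half-spaces show that arbitrarily high orders are needed.

The bounds in Theorems 3.2 and 3.5 are not sharp in $\Delta$, so they do not settle the case where $d$ and $\Delta$ are polynomially related. We have also not addressed unknown $\lambda$, serial dependence, optimal interval lengths, or the computation of a near-optimal kernel for a general class.

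# Supplementary Material

## A Useful lemmas

A *prior* is a finitely supported distribution on pairs $(P,Q)$. For a prior $\pi$, define a function on $\mathcal X^l\times\{-1,1\}^l$ by
$$
D_l(x,\tau)=2^{-l}\,\mathbb E_\pi\Big[\prod_{i=1}^l\Big(M+\frac{\tau_i\nu}2\Big)(x_i)-\prod_{i=1}^lM(x_i)\Big].
$$
It is the difference between the laws of $l$ labelled observations with and without a change. Write $\|D_l\|$ for its $\ell_1$ norm.

For $l\le q$, the function $D_l$ is a marginal of $D_q$, so $\|D_l\|\le\|D_q\|\le2$. Also $\sum_\tau D_l(x,\tau)=0$. Every centered kernel of order $q$ satisfies $\mathbb E_\pi\vartheta_H=\sum_{x,\tau}HD_q$. Hence
$$
b(H)\ge\mathbb E_\pi\delta^2-\|H\|_\infty\|D_q\|. \tag{A.1}
$$

**Lemma A.1.** *Suppose the two windows have marginals $P$ and $Q$ in coordinate $j$, and put $\mu=G\langle\nu,K\nu\rangle/(32\Gamma)$. If $P=Q$, then $\mathbb E\Lambda_j\le1+339\zeta^2$. In all cases,*
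$$
\mathbb E\Lambda_j^{-1}\le\{1+\zeta(e^{\mu/32}-1)\}^{-1/24}.
$$

**Lemma A.2.** *Let $\pi_0,\pi_1$ be priors, with $P=Q$ under $\pi_0$. Put $\mathsf B_i=\mathbb E_{\pi_i}[P^{\otimes\Delta}\otimes Q^{\otimes\Delta}]$ and $\kappa=\chi^2(\mathsf B_1\,\|\,\mathsf B_0)$. Suppose that $s\log(1+s\kappa/d)\le L/4$, and that $s$ independent draws from $\pi_1$ have $\sum\delta^2\ge\rho^2>0$ with probability at least $1/2$. Then $\rho_*^2\ge\rho^2$.*

**Lemma A.3.** *For every $\mathcal F$, $\rho_*^2\ge c\min\{s,r(s,L)/\Delta\}$.*

**Lemma A.4.** *Let $\pi$ be a prior and let $0<u\le1/2$. If $\sum_{l\ge1}u^l\|D_l\|\le\eta/2$, then*
$$
\rho_*^2\ge c\,u^2\Delta^{-2}\,s\,\mathbb E_\pi\delta^2.
$$

**Lemma A.5.** *For every $q\ge1$ and $\eta>0$ there is a prior with $\|D_q\|\le\eta$ and $\mathbb E_\pi\delta^2\ge\Omega_q(\eta)/6$.*

## B Proofs of main results

### B.1 Proof of Theorem 3.1

**Step 1 (decoupling).** Apply (A) to $\mathbf X_1,\dots,\mathbf X_n$ in turn, each time holding the later vectors fixed. For nonnegative functions $g_j$ of the whole column $(X_{1,j},\dots,X_{n,j})$, this gives
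$$
\mathbb E\prod_jg_j\le\prod_j(\mathbb Eg_j^\lambda)^{1/\lambda}. \tag{B.1}
$$

**Step 2 (from windows to intervals).** Steps 3 and 4 establish two facts about a comparison at bandwidth $G$.

- If $I_{G,k}$ contains no change point, it rejects with probability at most $\alpha_G$.
- If its windows lie in the two segments adjacent to $\gamma_m$ and the stated condition holds, it accepts with probability at most $\alpha_G$.

There are at most $n/G$ comparisons at bandwidth $G\le n/3$, and $\sum_G(n/G)\alpha_G\le\alpha$. This proves honesty.

For each qualifying $\gamma_m$, let $G_m$ be the smallest qualifying bandwidth and put $k_m=G_m\lfloor\gamma_m/G_m\rfloor$. The windows at $(G_m,k_m)$ lie in the two adjacent segments. Since $\sum_m\alpha_{G_m}\le\alpha\sum_m\Delta_m/n\le\alpha$, all these comparisons reject with probability at least $1-\alpha$.

On that event, some reported interval of fewer than $3G_m$ points meets $I_{G_m,k_m}$. It therefore lies in $(\gamma_m-5G_m,\gamma_m+5G_m)$. On the honesty event it contains a change point, which must be $\gamma_m$.

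**Step 3 (the sum test).** When marginals are constant within each window, $T_j$ is a U-statistic of order $q$ in $G$ independent, identically distributed pairs. Its mean is $\vartheta_H(P_j,Q_j)$.

It is an average of means of $\lfloor G/q\rfloor\ge G/(2q)$ independent terms (Hoeffding, 1963, Section 5). Jensen's inequality and Hoeffding's lemma therefore give
$$
\mathbb Ee^{z(T_j-\mathbb ET_j)}\le\exp(z^2q\|H\|_\infty^2/G),\qquad z\in\mathbb R .
$$
By (B.1) and Chernoff's bound, each tail of $\sum_j(T_j-\mathbb ET_j)$ beyond the threshold in (2.3) has probability at most $e^{-\ell_G/\lambda}=\alpha_G$.

The mean of $\sum_jT_j$ is zero without a change. Across $\gamma_m$ it is at least $\|\boldsymbol\theta^{(m)}\|_2^2-s_mb(H)$, which exceeds twice the threshold. Both facts follow.

**Step 4 (the adaptive test).** Let $T=\sum_j\log\Lambda_j$, $\ell=\ell_G$ and $s=s_m$. Without a change, (B.1) and Lemma A.1 give
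$$
\mathbb P(T>340\ell)\le\exp\{(339d\zeta^2-340\ell)/\lambda\}\le\alpha_G .
$$

Across $\gamma_m$, put $\psi(x)=\log\{1+\zeta(e^x-1)\}$. The same two results give
$$
\mathbb P(T\le340\ell)\le\exp\Big[\frac1\lambda\Big\{340\ell-\frac1{24}\sum_j\psi(\mu_j/32)\Big\}\Big].
$$
It suffices to show $\sum_j\psi(\mu_j/32)\ge B\ell$, where $B=24\cdot341$.

The function $\psi$ is convex and increasing, and at most $s$ of the $\mu_j$ are nonzero. By Jensen's inequality, it is enough that
$$
\sum_j\frac{\mu_j}{32}\ge s\log\Big(1+\frac{e^{B\ell/s}-1}\zeta\Big).
$$
Use $e^x-1\le xe^x$ and $\ell/\zeta=\max(\ell,\sqrt{d\ell})$. The right side is then at most
$$
B\ell+s\log\Big(1+\frac{B\ell}{s\zeta}\Big)\le2B\,r(s,\ell).
$$
Domination gives $\sum_j\mu_j\ge G\|\boldsymbol\theta^{(m)}\|_2^2/(32\Gamma)$, which completes the proof. ∎

### B.2 Proof of Theorem 3.2

Take $\alpha=0.05$ and the bandwidth $G\in(\Delta/10,\Delta/5]$. Then $\ell_G\le8\lambda L$. If $\Delta\ge10q$, Theorem 3.1 gives
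$$
\rho_*^2\le s\,b(H)+12\|H\|_\infty\sqrt{\lambda dL}
$$
for every $H$ of order $q$. This proves (3.2) when $\eta<1$. When $\eta=1$, we have $\rho_*^2\le s=s\,\Omega_q(1)$.

For (3.1), take the prior of Lemma A.5 and $u=\eta^{1/(q+1)}/8$. Then
$$
\sum_{l\ge1}u^l\|D_l\|\le\eta\sum_{l\le q}u^l+2\sum_{l>q}u^l\le\frac\eta7+\frac\eta{28},
$$
so Lemma A.4 applies and gives (3.1).

Finally, $\eta\ge d^{-1/2}$. Hence $\eta^{2/(q+1)}\ge e^{-1}$ when $q\ge\log d$. ∎

### B.3 Proof of Theorem 3.3

The lower bound in (3.3) is Lemma A.3. The upper bound follows from Theorem 3.1 with the bandwidth used in Section B.2, because $r(s,8\lambda L)\le8\lambda r(s,L)$.

For (3.4), fix $0<B<\Gamma(\mathcal F)/4$. We claim that no function $K$ with $|K|\le B$ satisfies $\langle\nu,K\nu\rangle\ge\delta^2$ for all pairs. If one did, we could symmetrize it and set
$$
\widetilde K(x,y)=K(x,y)-K(x,x_0)-K(x_0,y)+K(x_0,x_0).
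$$
For a finitely supported signed measure $\sigma$, we have $\langle\sigma,\widetilde K\sigma\rangle=\langle\sigma',K\sigma'\rangle$, where $\sigma'=\sigma-\sigma(\mathcal X)\mathsf e_{x_0}$ is a multiple of a difference of two laws. So $\widetilde K$ would be positive semidefinite, dominate $\mathcal F$, and be bounded by $4B<\Gamma(\mathcal F)$. This proves the claim.

The set $\{K:|K|\le B\}$ is convex and compact in the product topology. Hence finitely many pairs already witness the claim. The finite-dimensional minimax theorem gives a prior with
$$
\mathbb E_\pi\delta^2>\max_{|K|\le B}\mathbb E_\pi\langle\nu,K\nu\rangle=B\,\|\mathbb E_\pi\nu\otimes\nu\|_1 .
$$

Exchange $P$ and $Q$ with probability $1/2$, which changes neither side. Then $D_1=0$ and $\|D_2\|=\|\mathbb E_\pi\nu\otimes\nu\|_1/4$. This norm is positive because $\mathbb E_\pi\delta^2>0$.

Let $s=d\to\infty$, so that $\eta=\sqrt{L/d}\to0$. Define $u$ by $u^2\|D_2\|=\eta/4$. For large $d$ we have $u\le1/2$ and $\sum_{l\ge3}2u^l\le4u^3\le\eta/4$. Lemma A.4 gives
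$$
\rho_*^2\ge\frac{c\,d\,\eta\,\mathbb E_\pi\delta^2}{4\Delta^2\|D_2\|}\ge\frac{cB\sqrt{dL}}{\Delta^2}.
$$
Letting $B\uparrow\Gamma(\mathcal F)/4$ proves (3.4).

For the last assertion, take $\Delta=20$ and $n=40$, and note that $r(d,L)/\sqrt{dL}\to1$. ∎

### B.4 Proof of Theorem 3.4

We first record an implication that is also used in Section B.5. If $H$ has order $q$ and $a>2$, then
$$
|H|\le1\ \text{ and }\ \vartheta_H\ge c_0\delta^a\quad\Longrightarrow\quad\Omega_q(\eta)\le(1+c_0^{-1})\eta^{2/a}. \tag{B.2}
$$
Indeed, the kernel $\varepsilon^{2-a}H/c_0$ has bias at most $\varepsilon^2$, and we may take $\varepsilon=\eta^{1/a}$.

**Part 1.** Moran and Yehudayoff (2016) proved that a class of VC dimension $V$ has a labelled sample compression scheme whose size, including side information, depends only on $V$. We use this in the following form.

> There are integers $v,J$, depending only on $V$, and maps $R_1,\dots,R_J$ from $\mathcal X^v$ to subsets of $\mathcal X$ with this property. For every $f\in\mathcal F$ and all $x_1,\dots,x_N$ with $N\ge v$, some $R_j(x_{i_1},\dots,x_{i_v})$, with distinct indices, agrees with $f$ on all $N$ points.

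Here $j$ encodes the side information, the retained labels and the number of arguments used. Define
$$
H(x,\tau)=\frac{\tau_{v+1}\tau_{v+2}}J\sum_{j=1}^J\mathbf 1\{x_{v+1},x_{v+2}\in R_j(x_1,\dots,x_v)\}.
$$
Then $\vartheta_H=(4J)^{-1}\sum_j\mathbb E\,\nu(R_j(x_1,\dots,x_v))^2$, where $x_1,\dots,x_v$ are independent draws from $M$.

Fix $f$ with $\varepsilon:=|\nu(f)|/4>0$. Call a $v$-tuple *good* if $M(R_j\triangle f)\le\varepsilon$ for some $j$. We use the union bound of Littlestone and Warmuth (1986). Among $N$ independent draws from $M$, the probability that some reconstruction agrees with $f$ on the sample but has error above $\varepsilon$ is at most
$$
JN^v(1-\varepsilon)^{N-v}.
$$
This is at most $1/2$ for $N=\lceil C_V\varepsilon^{-1}\log(1/\varepsilon)\rceil$.

So the sample contains a good tuple with probability at least $1/2$. A single tuple is therefore good with probability at least $N^{-v}/2\ge c_V\varepsilon^{v+1}$.

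Since $|\nu|\le2M$, a good tuple has $|\nu(R_j)|\ge2\varepsilon$ for some $j$. Taking the supremum over $f$ gives $\vartheta_H\ge c_V\delta^{v+3}$. Now (B.2) and (3.2) prove part 1, with $a=v+3$ and $\Delta_0=10(v+2)$.

**Part 2.** Arrange a shattered set of $2N$ points in $N$ couples. Choose one point of each couple by independent fair coins. Let $P$ be uniform on the chosen points and $Q$ uniform on the others. Then $\delta=1$.

Given that $q$ observations fall in distinct couples, their law does not depend on their labels. Hence $\|D_q\|\le q^2/N$. Letting $N\to\infty$ in (A.1) gives $\Omega_q\equiv1$ for every $q$. Now let $q\to\infty$ in (3.1). ∎

### B.5 Proof of Theorem 3.5

**Step 1 (a kernel of order $p+2$).** Write $[x_1,\dots,x_{p+1}]$ for the determinant with columns $(1,x_i)$. Put
$$
H_0(x,\tau)=\tau_{p+1}\tau_{p+2}\,\mathbf 1\big\{[x_1,\dots,x_p,x_{p+1}]\,[x_1,\dots,x_p,x_{p+2}]>0\big\}.
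$$
Suppose first that $P$ and $Q$ have densities. Let $R$ be either side of the hyperplane through $p$ independent draws from $M$. The two sides have opposite $\nu$-measures, so $\vartheta_{H_0}=\mathbb E\,\nu(R)^2/2$.

We claim that, for every half-space $f$ and $0<\varepsilon\le1$,
$$
\mathbb P\{\text{one side }R\text{ has }M(R\triangle f)\le\varepsilon\}\ge(\varepsilon/p)^p. \tag{B.3}
$$
This is a continuous form of a counting argument for hyperplane arrangements; compare Chazelle and Welzl (1989).

Let $A_i$ be the set of $(x_1,\dots,x_i)$ on which some affine function $g$ of unit Euclidean coefficient norm vanishes and satisfies $M(\{g>0\}\triangle f)\le i\varepsilon/p$. These sets are closed by compactness, and $A_0$ contains the empty tuple.

Fix $i\le p$ and a point of $A_{i-1}$ with witness $g$. The affine functions vanishing on $x_1,\dots,x_{i-1}$ form a space of dimension at least two. Choose a unit $g'$ in it orthogonal to $g$, and set $g_\varphi=g\cos\varphi+g'\sin\varphi$.

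For almost every $x$, the function $\varphi\mapsto g_\varphi(x)$ changes sign exactly once in $(0,\pi)$. So the mass of $W_\varphi=\{g>0\}\triangle\{g_\varphi>0\}$ increases continuously from $0$ to $1$. Choose $\varphi_0$ with $M(W_{\varphi_0})=\varepsilon/p$.

Every $x_i\in W_{\varphi_0}$ is a zero of some $g_\varphi$ with $\varphi\le\varphi_0$, and this function witnesses $(x_1,\dots,x_i)\in A_i$. Fubini's theorem and induction prove (B.3).

Take $\varepsilon=|\nu(f)|/4$. On the event in (B.3), $|\nu(R)|\ge|\nu(f)|/2$. Therefore
$$
\vartheta_{H_0}(P,Q)\ge\frac{\delta(P,Q)^{p+2}}{8(4p)^p}. \tag{B.4}
$$

**Step 2 (removing the densities).** Define
$$
H(x,\tau)=\lim_{\sigma\downarrow0}\mathbb EH_0(x+\sigma\xi,\tau),
$$
where $\xi$ is standard Gaussian in $(\mathbb R^p)^{p+2}$. The limit exists by dominated convergence, because a polynomial in $\sigma$ has constant sign for small $\sigma>0$. The kernel $H$ is Borel, centered and bounded by one.

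Let $P_\sigma,Q_\sigma$ be the Gaussian smoothings of arbitrary laws $P,Q$. Then $\vartheta_H(P,Q)=\lim\vartheta_{H_0}(P_\sigma,Q_\sigma)$. Also $\liminf\delta(P_\sigma,Q_\sigma)\ge\delta(P,Q)$, since the supremum defining $\delta(P,Q)$ can be restricted to half-spaces with $M$-null boundary.

Thus $H$ satisfies (B.4) for all pairs. The upper bound follows from (B.2) and (3.2).

**Step 3 (lower orders fail).** Write points of $\mathbb R^p$ as $(w,y)$ with $w\in\mathbb R^{p-1}$. Choose $w_i$ and $y_i^-<0<y_i^+$, for $1\le i\le N$, generically. Then any $p+1$ points $(w_i,y_i^\pm)$ with distinct indices are affinely independent. Let $P$ be uniform on the points $(w_i,y_i^-)$ and $Q$ uniform on the points $(w_i,y_i^+)$.

Let $\mathcal G$ be the group of maps
$$
(w,y)\mapsto(w,\ \beta_0y+\beta_1^\top w+\beta_2),\qquad\beta_0\ne0 .
$$
These maps preserve half-spaces, so $\delta(gP,gQ)=1$ for every $g\in\mathcal G$.

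Fix $p+1$ distinct indices and two label vectors $\tau,\tau'$. The matrix with rows $(1,w_i^\top,y_i^{\tau_i})$ is invertible. Hence there are coefficients with
$$
y_i^{\tau_i'}=\beta_0y_i^{\tau_i}+\beta_1^\top w_i+\beta_2
$$
at all these indices. Affine independence of the second tuple forces $\beta_0\ne0$. So some element of $\mathcal G$ carries the first tuple to the second. Let $E$ be the finite set of elements obtained in this way.

The group $\mathcal G$ is solvable, hence amenable as a discrete group. By Følner's criterion, for every $\varepsilon>0$ there is a finite nonempty $\Phi\subset\mathcal G$ with $|\Phi g\,\triangle\,\Phi|\le\varepsilon|\Phi|$ for all $g\in E$. Let $\pi$ be the law of $(gP,gQ)$ with $g$ uniform on $\Phi$. This is the averaging used in the Hunt–Stein argument.

Given distinct indices, the laws of $p+1$ observations under any two label vectors differ by at most $\varepsilon$ in $\ell_1$. The law without a change is their average over label vectors. Therefore
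$$
\|D_{p+1}\|\le\varepsilon+(p+1)^2/N.
$$
Letting $\varepsilon\to0$ and $N\to\infty$ in (A.1) gives $\Omega_q\equiv1$ for $q\le p+1$. The lower bound is now (3.1) with $q=p+1$. ∎

## C Proofs of useful lemmas

### C.1 Proof of Lemma A.1

**Moments.** We have $\|\xi_i\|\le2$ and $\mathbb EU=N\|\mathbb E\xi_1\|^2/16=\mu$. The first projection of the kernel $\langle\xi_i,\xi_{i'}\rangle$ has variance at most $4\|\mathbb E\xi_1\|^2$, and the kernel itself has variance at most $16$. The variance formula for U-statistics gives
$$
\operatorname{Var}U\le\frac{16N\|\mathbb E\xi_1\|^2+64}{256}\le1+\mu .
$$

Pinelis (1994, Theorem 3.5) shows that a sum $S$ of $N$ independent centered Hilbert-valued variables of norm at most $B$ satisfies $\mathbb P(\|S\|\ge x)\le2e^{-x^2/(2NB^2)}$. Hence $R=N^{-1/2}\|\sum_{i>N}(\xi_i-\mathbb E\xi_i)\|$ satisfies $\mathbb Ee^{R^2/64}\le3$.

If $P=Q$, then $Z=R^2/256$. In general, $Z\ge\mu/32-R^2/256$. Thus
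$$
\mathbb Ee^{4Z}\le3\ \text{ if }P=Q,\qquad\mathbb Ee^{-Z}\le3e^{-\mu/32}\ \text{ always}. \tag{C.1}
$$

**The first bound.** The variables $U$ and $Z$ are independent. If $P=Q$, then
$$
\mathbb E(\Lambda_j\mid Z)\le(1+w^2)(1+56w^2)\le1+113\zeta^2e^{4Z},
$$
and (C.1) gives the claim.

**The second bound.** Let $g(x)=(1+x+x^2)^{-1}$. Then $g\le4/3$ and $g''\le1$. Condition on $Z$.

If $w\mu\le1$, Taylor's formula at $w\mu$ gives
$$
\mathbb Eg(wU)\le1-\frac{w\mu}2+\frac{w^2(1+\mu)}2\le1-\frac{w\mu}4+w^2 .
$$
If $w\mu>1$, Chebyshev's inequality gives
$$
\mathbb P(U<\mu/2)\le4w^2+4w\le\tfrac16+28w^2 .
$$
Since $g\le4/7$ on $[1/2,\infty)$, in this case $\mathbb Eg(wU)\le3/4+28w^2$.

With $z=\min(w\mu,1)/4$, the two cases together yield
$$
\mathbb E(\Lambda_j^{-1}\mid Z)\le\frac{1-z+28w^2}{1+56w^2}\le1-z .
$$

Put $y=\zeta(e^{\mu/32}-1)$. By (C.1) and Markov's inequality, $w\ge\zeta e^{\mu/32}/6$ with probability at least $1/2$. On that event $w\mu\ge y$. Hence
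$$
\mathbb E\Lambda_j^{-1}\le1-\min(y,1)/8 .
$$
For $y\le10$ this proves the claim, because $\min(y,1)\ge\frac13\log(1+y)$.

For $y>10$, use $\Lambda_j^{-1}\le1/w$ and (C.1). They give $\mathbb E\Lambda_j^{-1}\le3/y\le(1+y)^{-1/2}$. ∎

### C.2 Proof of Lemma A.2

Split the time axis into $B=\lfloor n/(2\Delta)\rfloor$ blocks of length $2\Delta$, and set any remaining observations equal to a fixed point. Since $L\le\log\{2e(B+1)\}$ and $B\ge1$, we have $\log(1+B)\ge L/4$.

Under the null mixture, each coordinate of each block independently draws a pair from $\pi_0$ and uses it on the two halves of the block. Under the alternative mixture, we choose one block and a set $S$ of $s$ coordinates uniformly, and use $\pi_1$ there instead. Given these draws, all entries are independent, so (A) holds.

The likelihood ratio is an average of $B$ terms that are independent with mean one under the null mixture. For an independent copy $S'$ of $S$, the chi-square divergence of the mixtures is therefore
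$$
\frac{\mathbb E(1+\kappa)^{|S\cap S'|}-1}B\le\frac{(1+s\kappa/d)^s-1}B\le1 .
$$
The first inequality holds because a convex function of a sum has no larger mean under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4).

Suppose $\rho^2$ were attainable. Let $\mathcal E$ be the event that some reported interval contains no multiple of $2\Delta$. Under the null mixture such an interval contains no change point, so $\mathcal E$ has probability at most $0.05$. By the Cauchy–Schwarz inequality, its probability under the alternative mixture is at most $\sqrt{2\cdot0.05}<1/3$.

With probability at least $1/2$, however, the midpoint of the chosen block is a change point with spacing at least $\Delta$, sparsity at most $s$, and squared norm at least $\rho^2$. An interval of at most $\Delta$ points containing it contains no multiple of $2\Delta$. So $\mathcal E$ has probability at least $0.45$, a contradiction. ∎

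### C.3 Proof of Lemma A.3

Choose $f\in\mathcal F$ and $x_0,x_1$ with $|f(x_1)-f(x_0)|\ge1/2$. Under $\pi_0$, both laws are uniform on $\{x_0,x_1\}$. Under $\pi_1$, the law $P$ is uniform and $Q(x_1)=1-Q(x_0)=(1\pm\varepsilon)/2$, with a fair random sign. Then $\delta\ge\varepsilon/4$ and $\kappa\le\cosh(\Delta\varepsilon^2)-1$.

Take $\varepsilon^2=\min(1,z/\Delta)$, where
$$
z=\max\Big\{\frac L{4s},\ \log\Big(1+\frac{\sqrt{dL}}{2s}\Big)\Big\}\ge\frac{r(s,L)}{6s}.
$$
If the first term is the maximum, then $\log(1+s\kappa/d)\le\log\cosh z\le L/(4s)$. Otherwise, $\kappa\le(e^z-1)^2/2=dL/(8s^2)$. In both cases Lemma A.2 applies with $\rho^2=s\varepsilon^2/16$. ∎

### C.4 Proof of Lemma A.4

If $s\,\mathbb E_\pi\delta^2<16$, the claim follows from Lemma A.3, which gives $\rho_*^2\ge c/\Delta$. Assume from now on that $s\,\mathbb E_\pi\delta^2\ge16$.

**Step 1 (dilution).** Add a symbol $\star$ to $\mathcal X$. Put $t=u/(5\Delta)$, and write $P^t=(1-t)\mathsf e_\star+tP$. Define
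$$
\mathsf P_1=\mathbb E_\pi\big[(P^t)^{\otimes\Delta}\otimes(Q^t)^{\otimes\Delta}\big],\qquad
\mathsf P_0=\mathbb E_\pi\big[(M^t)^{\otimes2\Delta}\big].
$$

A sequence $z$ of length $2\Delta$ has *pattern* $(i,i',x)$ if its two halves have $i$ and $i'$ entries other than $\star$, and these entries, in order, form $x\in\mathcal X^l$, where $l=i+i'$. At most $\Delta^l$ sequences share a pattern.

Let $\tau^{i,i'}$ consist of $i$ minus signs followed by $i'$ plus signs, and put $A(i,i',x)=2^l|D_l(x,\tau^{i,i'})|$. Then
$$
|\mathsf P_1(z)-\mathsf P_0(z)|\le t^lA(i,i',x), \tag{C.2}
$$
and the difference vanishes when $l=0$.

Let $\beta=\sqrt{2e}\,\Delta t$. Since $2\beta\le u$,
$$
\omega:=\sum_{i,i',x}\beta^lA(i,i',x)\le\sum_{l\ge1}(2\beta)^l\|D_l\|\le\eta/2 .
$$

**Step 2 (imitating the patterns without a change).** Suppose $\omega>0$. Draw $(i,i',x)$ with probability $\beta^lA(i,i',x)/\omega$. Then draw all $2\Delta$ observations independently from the single law
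$$
\Big(1-\frac l{2\Delta}\Big)\mathsf e_\star+\frac1{2\Delta}\sum_{h=1}^l\mathsf e_{x_h}.
$$
Call the resulting mixture $\mathsf N$.

Since $(1-l/(2\Delta))^{2\Delta-l}\ge e^{-l}$, every sequence $z$ with pattern $(i,i',x)$ satisfies
$$
\mathsf N(z)\ge\omega^{-1}\beta^lA(i,i',x)\,(2e\Delta)^{-l}.
$$
Combine this with (C.2) and $\beta^2=2e\Delta^2t^2$ to obtain
$$
\sum_z\frac{\{\mathsf P_1(z)-\mathsf P_0(z)\}^2}{\mathsf N(z)}
\le\omega\sum_{i,i',x}\frac{(2e\Delta^2t^2)^l}{\beta^l}A(i,i',x)=\omega^2 . \tag{C.3}
$$
If $\omega=0$, then $\mathsf P_1=\mathsf P_0$, and (C.3) holds with $\mathsf N=\mathsf P_0$.

**Step 3 (conclusion).** Let $\pi_1$ be the equal mixture of the pairs $(P^t,Q^t)$ and the unchanged pairs that generate $\mathsf N$. Define $\pi_0$ in the same way, with $(M^t,M^t)$ in place of $(P^t,Q^t)$. The corresponding laws are $(\mathsf P_1+\mathsf N)/2$ and $(\mathsf P_0+\mathsf N)/2$. By (C.3),
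$$
\kappa\le\frac{\omega^2}2\le\frac{dL}{8s^2}.
$$

Now replace $\star$ by a fixed point of $\mathcal X$. This cannot increase $\kappa$, and it gives $\delta(P^t,Q^t)=t\,\delta(P,Q)$.

For $s$ independent draws from $\pi_1$, the sum $t^{-2}\sum\delta^2$ has terms in $[0,1]$ and mean $\mu=s\,\mathbb E_\pi\delta^2/2\ge8$. Its variance is at most $\mu$, so it is at least $\mu/2$ with probability at least $1-4/\mu\ge1/2$. Lemma A.2 therefore gives
$$
\rho_*^2\ge\frac{t^2s\,\mathbb E_\pi\delta^2}4=\frac{u^2s\,\mathbb E_\pi\delta^2}{100\Delta^2}.\qquad∎
$$

### C.5 Proof of Lemma A.5

Write $\Omega=\Omega_q(\eta)>0$. Let $\mathcal H$ be the set of centered kernels of order $q$ with $\|H\|_\infty\le\Omega/(3\eta)$. By (2.1), every $H\in\mathcal H$ has $b(H)>\Omega/2$.

The set $\mathcal H$ is convex and compact in the product topology, and $H\mapsto\vartheta_H(P,Q)$ is linear and continuous for each pair. So there are finitely many pairs such that every $H\in\mathcal H$ has $\delta^2-\vartheta_H>\Omega/2$ on one of them. The finite-dimensional minimax theorem gives a prior with
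$$
\mathbb E_\pi\delta^2\ge\frac\Omega2+\sum_{x,\tau}H(x,\tau)D_q(x,\tau)\qquad\text{for all }H\in\mathcal H .
$$

Let $S=\operatorname{sign}D_q$, and let $\bar S(x)$ be its average over $\tau$. The kernel $H=\Omega(S-\bar S)/(6\eta)$ belongs to $\mathcal H$. Since $\sum_\tau D_q(x,\tau)=0$, it yields
$$
\mathbb E_\pi\delta^2\ge\frac\Omega2+\frac{\Omega\|D_q\|}{6\eta}.
$$

If $\|D_q\|\le\eta$, this prior has the required properties. Otherwise, give it weight $\eta/\|D_q\|$ and put the remaining weight on a pair with $P=Q$. The new prior has $\|D_q\|=\eta$ and $\mathbb E\delta^2\ge\Omega/6$. ∎
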